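# Rigidity of Symmetries Inside Neural ODEs: Sigmoid and ReLU Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Different weights of a neural network can produce the same model function. Hashimoto, Hirono and Sannai interpreted this redundancy as a gauge symmetry, and identified the infinitesimal gauge symmetries of a general neural ODE with spacetime diffeomorphisms. A general diffeomorphism, however, does not preserve a given architecture. We determine the finite gauge symmetries of neural ODEs of finite width with generic, smooth, time-dependent weights. Two such networks have the same input-output map if and only if they are related by symmetries of the neurons and by a diffeomorphism $(t,x)\mapsto(\theta(t),\psi_t(x))$ that is affine in space and trivial on the boundary. We prove this for sigmoidal activations in dimension $d\ge3$ at every width, and for ReLU in dimension $d\ge4$ at every width of at least three. The two networks need not be close, and their weights need not be analytic.

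## 1. Introduction

How much of the interior of a neural network is determined by its output? The question matters whenever trained weights are compared or interpreted. It is especially pressing for neural ODEs (Chen et al., 2018), whose weights are functions of a continuous depth.

Physics offers a language for this question. Hashimoto, Hirono and Sannai (2024), hereafter HHS, regard the input-output map as an observable and the changes of parameters that preserve it as *gauge symmetries*. Their main theorem identifies the infinitesimal gauge symmetries of a neural ODE with boundary-preserving infinitesimal diffeomorphisms of spacetime, where space is the data space and time is the depth. For linear neural ODEs they also exhibit finite transformations that are affine in space. Their theorem allows the vector field to be arbitrary. It therefore leaves open which diffeomorphisms act on the weights of an actual nonlinear network, and how distant networks with the same output are related. We answer both questions for generic weights.

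Discrete networks have a developed theory of this kind. It covers sigmoidal networks (Sussmann, 1992; Kůrková & Kainen, 1994; Fefferman, 1994; Vlačić & Bölcskei, 2021), ReLU networks (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026; Gegenfurtner et al., 2026) and polynomial residual networks (Dahlgren et al., 2026). In continuous time, Albertini & Sontag (1993) identify the constant weights of recurrent networks from input and output signals. Glückstad et al. (2025) reconstruct signature terms of a path that drives fixed neural vector fields. In our problem every weight is an unknown function of time, and only the final flow map is observed. We know of no earlier classification in this setting.

The proofs borrow several ideas. For sigmoids we send the input to infinity, as in the study of shallow networks with asymptotically constant activations (Kůrková & Kainen, 1994) and in high-energy inverse scattering (Novikov, 1999). We then use Abel inversion. For ReLU we read weights from the singularities of the output, as Phuong & Lampert and Rolnick & Kording do at finite depth. We compute the singularities by the method of discontinuity mappings (di Bernardo et al., 2008), and advance in time by layer stripping.

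Our contributions are the following.

- We prove that the finite gauge symmetries of generic finite-width neural ODEs are exactly the affine spacetime diffeomorphisms and the symmetries of the neurons (Theorem 2.2).
- For sigmoids, we show that large inputs which graze a neuron reveal its weights at a single instant (Sec. 3).
- For ReLU, we show that the weights are encoded in a jump of the third derivative, which occurs where two neurons switch simultaneously (Sec. 4).
- We obtain a gauge fixing that leaves only a finite ambiguity (Sec. 5).

## 2. Gauge symmetries in neural ODEs

### 2.1 General neural ODEs

Consider $\dot x=F(t,x)$ with $x\in\mathbb R^d$ and $t\in I=[0,T]$. Here $F$ is continuous, and globally Lipschitz in $x$ uniformly in $t$. Let $\Phi_t$ be the flow from time $0$. A tilde always refers to a second neural ODE. The two are *equivalent* if $\Phi_T=\tilde\Phi_T$ on $\mathbb R^d$.

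A *gauge transformation* is a diffeomorphism $(t,x)\mapsto(\theta(t),\psi_t(x))$ of $I\times\mathbb R^d$ that is the identity at $t=0$ and $t=T$. It carries $F$ to $\tilde F$ if it maps trajectories to trajectories:
$$\tilde\Phi_{\theta(t)}=\psi_t\circ\Phi_t. \tag{1}$$
When no architecture is imposed, the finite form of the HHS theorem is elementary.

**Proposition 2.1.** *Two smooth neural ODEs are equivalent if and only if a gauge transformation carries one to the other. There is then exactly one such transformation for each increasing diffeomorphism $\theta$ of $I$.*

*Proof.* Equation (1) forces $\psi_t=\tilde\Phi_{\theta(t)}\circ\Phi_t^{-1}$. This is a smooth family of diffeomorphisms with $\psi_0=\mathrm{id}$. It has $\psi_T=\mathrm{id}$ exactly when the two ODEs are equivalent. ∎

### 2.2 Neural ODEs of finite width

A *network* of width $m$ is a neural ODE
$$\dot x=L(t)x+c(t)+\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)\cdot x+b_i(t)\big) \tag{2}$$
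with $C^\infty$ weights, where $a_i,w_i,c\in\mathbb R^d$.

The activation is either ReLU, $\sigma(y)=y_+$, or a *sigmoid*. By a sigmoid we mean a bounded, nondecreasing, nonconstant $C^1$ function with $|\sigma'(y)|\le C/(1+|y|)$. Examples are tanh, the logistic function, erf, arctan and softsign. By absorbing constants into the weights, we normalize a sigmoid so that $\sigma(\pm\infty)=\pm1$, and so that $\sigma$ is odd if its graph has a center of symmetry.

In homogeneous coordinates put $X=(x,1)$ and $\omega_i=(w_i^\top,b_i)$, and append a zero to $a_i$. Then
$$\dot X=AX+\sum_i a_i\sigma(\omega_iX),\qquad A=\begin{pmatrix}L&c\\0&0\end{pmatrix}.$$
A gauge transformation is *affine* if every $\psi_t$ is affine. If $G(t)$ is the homogeneous matrix of $\psi_t$, the transformation acts on the weights by
$$\dot\theta\,\tilde A(\theta)=GAG^{-1}+\dot GG^{-1},\qquad \dot\theta\,\tilde a_i(\theta)=Ga_i,\qquad \tilde\omega_i(\theta)=\omega_iG^{-1}. \tag{3}$$
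On $A$, these are the transformations that HHS found for linear neural ODEs.

The *neuron symmetries* leave the vector field itself unchanged. They are generated by:

- permutations of the neurons;
- for an odd sigmoid, the flips $(a_i,\omega_i)\mapsto(-a_i,-\omega_i)$;
- for ReLU, the flips $(\omega_i,A)\mapsto(-\omega_i,A+a_i\omega_i)$ and the rescalings $(a_i,\omega_i)\mapsto(a_i/\lambda,\lambda\omega_i)$ with smooth $\lambda(t)>0$.

Let $E_t$ be the affine flow of $\dot x=Lx+c$. In the coordinates $E_t^{-1}(x)$, the network has the form (2) with $L=c=0$. We call this the *temporal gauge*. The original input-output map is the temporal-gauge map followed by $E_T$.

### 2.3 Gauge symmetries at finite width are affine diffeomorphisms

Some nondegeneracy is needed. For example, the decoupled equations $\dot x^k=a_k(t)\sigma(x^k)$ allow a separate time reparametrization for each $k$. We call a network *regular* if it satisfies (A1)–(A4) of Sec. 3.1 in the sigmoid case, or (B1)–(B4) of Sec. 4.1 in the ReLU case.

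**Theorem 2.2.** *Let $\sigma$ be a sigmoid and $d\ge3$. Alternatively, let $\sigma$ be ReLU, $d\ge4$, and all widths be at least $3$.*

1. *Two regular networks are equivalent if and only if they have the same width and are related by neuron symmetries and an affine gauge transformation.*
2. *For each width, the regular weights contain an open dense set in the sigmoid case, and a dense $G_\delta$ set in the ReLU case, in the $C^\infty$ topology.*

The "if" direction of part 1 follows from (1). For the converse, Secs. 3 and 4 prove the following statement about equivalent regular networks.

> $(\ast)$ The widths agree and, after neuron symmetries, the temporal-gauge weights are related by (3) with $G=1$ and an increasing diffeomorphism $\theta$ of $I$.

Given $(\ast)$, the temporal-gauge input-output maps coincide, so $E_T=\tilde E_T$. Then $\psi_t=\tilde E_{\theta(t)}\circ E_t^{-1}$ is the required affine gauge transformation. Part 2 is proved in Appendices A and B.

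## 3. Sigmoidal neural ODEs

We work in the temporal gauge throughout this section, so $\Phi_T-\mathrm{id}$ is bounded. If the original networks are equivalent, then $E_T\circ\Phi_T=\tilde E_T\circ\tilde\Phi_T$. Hence $E_T$ and $\tilde E_T$ have the same linear part, and
$$D\Phi_T=D\tilde\Phi_T. \tag{4}$$

### 3.1 Regular weights

Let $P=\{1,\dots,m\}\times I$. For $p=(i,t)$ write $w_p=w_i(t)$, and similarly for the other weights. Define
$$\gamma(p)=[w_p]\in\mathbb{RP}^{d-1},\qquad C_p=\{w_p,\dot w_p\}^\perp,\qquad u(t,\xi)=\sum_j\int_0^t a_j(r)\operatorname{sgn}(w_j(r)\cdot\xi)\,dr .$$
The conditions are as follows.

**(A1)** Neither $a_p$ nor $w_p\wedge\dot w_p$ has a zero, and $w_p\wedge\dot w_p\wedge\ddot w_p$ has finitely many zeros.

**(A2)** The flag $\big(\operatorname{span}w_p,\ \operatorname{span}(w_p,\dot w_p)\big)$ determines $p$.

**(A3)** For each $t$ there are an index set $J$ and vectors $\xi_i\in C_{(i,t)}$, $i\in J$, with two properties. First, $s_{ij}:=\operatorname{sgn}(w_j(t)\cdot\xi_i)\ne0$ for all $j\ne i$. Second, the system
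$$\sum_{j\ne i}s_{ij}\,\big(w_i(t)\cdot a_j(t)\big)(\delta_j-\delta_i)=0\qquad(i\in J) \tag{5}$$
has only the solutions $\delta_1=\dots=\delta_m$.

**(A4)** For each $i$ there is $\xi\in C_{(i,0)}$ such that every function $w_j(\cdot)\cdot\xi$ has finitely many zeros and $w_i(0)\cdot u(T,\xi)\ne0$.

By (A1), $\gamma$ is an immersion, so the pairs $p\ne q$ with $\gamma(p)=\gamma(q)$ form a compact set. By (A2), these pairs are isolated. Thus $\gamma$ has finitely many multiple points.

### 3.2 Large inputs that graze a neuron

Put $g_i(t)=w_i(t)\cdot\xi$. Call $\xi$ *admissible* if every zero of every $g_i$ is either simple or an interior zero of order exactly two. Let $Z(\xi)\subset P$ be the finite set of double zeros. For $p=(i,t)$ put
$$\kappa_p=\tfrac12\ddot w_p\cdot\xi,\qquad f_p=b_p+w_p\cdot u(t,\xi).$$

**Lemma 3.1.** *For admissible $\xi$ and every $z\in\mathbb R^d$,*
$$\lim_{R\to\infty}\sqrt R\,\big(D\Phi_T(R\xi+z)-1\big)=\sum_{p\in Z(\xi)}a_pw_p^\top\int_{\mathbb R}\sigma'\big(\kappa_ps^2+w_p\cdot z+f_p\big)\,ds. \tag{6}$$

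*Proof.* The displacement $u_R(t)=\Phi_t(R\xi+z)-R\xi-z$ is bounded uniformly in $R$. The argument of neuron $i$ is therefore $Rg_i(t)+O(1)$. By dominated convergence, $u_R\to u(\cdot,\xi)$ uniformly on $I$.

The Jacobian of the flow solves the linear equation with coefficient
$$K_R=\sum_ia_iw_i^\top\sigma'\big(Rg_i+w_i\cdot(z+u_R)+b_i\big).$$
The $i$-th term is bounded by $C/(1+R|g_i|)$. Outside fixed neighborhoods of the double zeros of $g_i$, this bound has integral $O(R^{-1}\log R)$.

Near a double zero $(i,t)$, write the time as $t+s/\sqrt R$. The integrand is then bounded by $C'/(1+s^2)$ and converges pointwise to the one in (6). So $\sqrt R\int K_R$ tends to the right side of (6), and $\int\|K_R\|=O(R^{-1/2})$. The time-ordered exponential gives $D\Phi_T=1+\int K_R+O(R^{-1})$. ∎

The integral transform in (6) has two useful properties. Let $\kappa\neq0$.

- *Decay.* We have $\int\sigma'(y+\kappa s^2)\,ds\to0$ as $|y|\to\infty$. Indeed, this integral is a constant multiple of $\int_0^\infty\sigma'(y\pm r)r^{-1/2}dr$. The part $r\le M$ tends to zero, and the rest is at most $2M^{-1/2}$.
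- *Abel inversion.* If $k$ is continuous and integrable and $\int k(y+\kappa s^2)\,ds=0$ for all $y$, then $k=0$. To see this, replace $y$ by $y+\kappa s'^2$ and integrate over $s'$. Polar coordinates give $\int_0^\infty k(y+\kappa r)\,dr=0$ for all $y$. Now differentiate.

Consider two regular networks satisfying (4). Let $\mathcal C=\{(p,\xi):\xi\in C_p\}$, a manifold with boundary of dimension $d-1$. Let $\mathcal D\subset\mathcal C$ consist of the pairs for which $\xi$ is admissible for both networks and $\gamma(p)$ is a multiple point of neither $\gamma$ nor $\tilde\gamma$.

**Lemma 3.2.** *The set $\mathcal D$ is dense in $\mathcal C$ and invariant under $\xi\mapsto-\xi$.*

*Proof.* The invariance is clear. The condition on $\gamma(p)$ excludes finitely many $p$.

For either network, an inadmissible $\xi$ lies in $C_q$ for an endpoint $q$, or is orthogonal to $w_q,\dot w_q,\ddot w_q$ for some $q$. By (A1), such vectors lie in finitely many $(d-2)$-planes and finitely many smooth one-parameter families of $(d-3)$-planes. They form a set of Hausdorff dimension at most $d-2$.

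The projection $\mathcal C\to\mathbb R^d$ is an immersion where $\ddot w_p\cdot\xi\ne0$, and this holds on a dense open set. So the image of any nonempty open subset of $\mathcal C$ has dimension $d-1$. It therefore contains vectors admissible for both networks. ∎

### 3.3 Proof of $(\ast)$ for sigmoids

**Step 1: the directions of the neurons.** Take $(p,\xi)\in\mathcal D$. By (4), the right sides of (6) agree for the two networks. Choose $\zeta\perp w_p$ that is not orthogonal to any other direction occurring in the two sums. Replace $z$ by $z+r\zeta$ and let $r\to\infty$.

By the decay property, only the terms with direction $\gamma(p)$ survive. There is exactly one for the first network, and it is not identically zero. There is at most one for the second. Hence there is a unique $q\in\tilde Z(\xi)$ with $\tilde\gamma(q)=\gamma(p)$, and the terms of $p$ and $q$ agree for all $z$. By density and symmetry, $\gamma(P)=\tilde\gamma(\tilde P)$.

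Away from the finitely many multiple points, this common image is an embedded curve. The two parametrizations give it the same tangent lines there. Taking closures, the two flag maps in (A2) have the same image.

Both flag maps are continuous injections of compact spaces. We obtain a homeomorphism $\pi:P\to\tilde P$ with $\tilde\gamma\circ\pi=\gamma$. It is a diffeomorphism, because $\gamma$ and $\tilde\gamma$ are immersions. Thus $m=\tilde m$, and after a permutation
$$\tilde w_i(\theta_i(t))=\lambda_i(t)w_i(t),$$
with diffeomorphisms $\theta_i$ of $I$ and smooth, nowhere vanishing $\lambda_i$.

**Step 2: the remaining weights.** Let $p=(i,t)$ and $q=\pi(p)$ be as above, and drop the index $i$. Then $\dot\theta^2\tilde\kappa_q=\lambda\kappa_p$. Rescale $s$ by $|\dot\theta|$ in the term of $q$. Abel inversion gives
$$a_p\,\sigma'(y+f_p)=|\dot\theta|\lambda\,\tilde a_q\,\sigma'(\lambda y+\tilde f_q)\qquad(y\in\mathbb R).$$
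Integrating over $\mathbb R$, and then over half-lines, we get
$$a_p=\operatorname{sgn}(\lambda)|\dot\theta|\,\tilde a_q,\qquad \sigma(y+f_p)=\operatorname{sgn}(\lambda)\,\sigma(\lambda y+\tilde f_q).$$

An increasing affine map that preserves $\sigma$ is the identity. Otherwise its iterates, or those of its inverse, would send all but at most one point to $\pm\infty$. Then $\sigma=\pm1$ at all those points, which is impossible for a continuous nonconstant function.

If $\lambda>0$, this gives $\lambda=1$ and $\tilde f_q=f_p$. If $\lambda<0$, apply the same fact to the square of the map $y+f_p\mapsto\lambda y+\tilde f_q$. That map is then a reflection, and the graph of $\sigma$ has a center of symmetry. So $\sigma$ is odd, $\lambda=-1$ and $\tilde f_q=-f_p$.

By continuity each $\lambda_i$ is constant, and after flips we may assume $\lambda_i=1$. The identity $f_p=\tilde f_q$ holds for both $\xi$ and $-\xi$, and $u,\tilde u$ are odd in $\xi$. Separating even and odd parts gives
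$$\tilde w_i\circ\theta_i=w_i,\qquad\tilde b_i\circ\theta_i=b_i,\qquad|\dot\theta_i|\,\tilde a_i\circ\theta_i=a_i \tag{7}$$
on $I$, together with
$$w_i(t)\cdot\big(\tilde u(\theta_i(t),\xi)-u(t,\xi)\big)=0\qquad\text{for }((i,t),\xi)\in\mathcal D. \tag{8}$$
Moreover, (7) implies
$$\tilde u(s,\xi)=\sum_j\int_{\theta_j^{-1}([0,s])}a_j(r)\operatorname{sgn}(w_j(r)\cdot\xi)\,dr. \tag{9}$$

**Step 3: the direction of time.** Suppose $\theta_i$ is decreasing, so that $\theta_i(0)=T$. Let $\xi_*$ be the vector in (A4). By (9), $\tilde u(T,\cdot)=u(T,\cdot)$. This function is continuous at $\xi_*$ by dominated convergence. Let $(t,\xi)\to(0,\xi_*)$ in (8). We obtain $w_i(0)\cdot u(T,\xi_*)=0$, contradicting (A4). So every $\theta_i$ is increasing.

**Step 4: all neurons share one clock.** Put $t_j(s)=\theta_j^{-1}(s)$. The set of $s$ with $t_1(s)=\dots=t_m(s)$ is closed and contains $0$. Let $s_0$ belong to it, with common value $t_0$, and take $J$ and $\xi_i$ from (A3) at $t_0$.

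For $i\in J$ and $j\neq i$, the sign of $w_j(r)\cdot\xi$ equals $s_{ij}$ near $(t_0,\xi_i)$. Equations (8) and (9) therefore give
$$\sum_{j\ne i}s_{ij}\int_{t_i(s)}^{t_j(s)}w_i(t_i(s))\cdot a_j(r)\,dr=0\qquad(i\in J).$$
Each equation holds for a dense set of $s$ near $s_0$, and hence for all $s$ near $s_0$.

These equations are (5) for $\delta_j=t_j(s)$, with the coefficients changed by $o(1)$ as $s\to s_0$. Injectivity modulo constants persists under small changes of the coefficients. So the $t_j(s)$ coincide near $s_0$, and the set is also open. Therefore $\theta_1=\dots=\theta_m$, and (7) is $(\ast)$. ∎

For $\sigma=\tanh$ the flow is real analytic in $x$, which gives the following special case.

**Corollary 3.3.** *Let $d\geq3$. Suppose two regular networks $\dot x=\sum_ia_i(t)\tanh(w_i(t)\cdot x+b_i(t))$ have the same output on a nonempty open set of inputs. Then they differ only by a permutation of the neurons, flips, and a single time reparametrization.*

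## 4. ReLU neural ODEs

### 4.1 Regular weights

Put $N_i=a_i\omega_i$ and $\alpha_{ij}=w_i\cdot a_j$. For an activation pattern $\epsilon\in\{0,1\}^m$ define
$$A_\epsilon=A+\sum_i\epsilon_iN_i,\qquad\nabla_\epsilon\omega=\dot\omega+\omega A_\epsilon .$$
Let $W_\epsilon(t,s)$ be the propagator, or Wilson line, of $\dot X=A_\epsilon X$.

Let $h_i=\omega_iX$, and let $H_i(t)$ be the hyperplane $h_i=0$. Along a trajectory, $h_i$ is $C^1$ and $\dot h_i=(\nabla_\epsilon\omega_i)X$ for the current pattern $\epsilon$. Let $\Lambda_{ij}(t)$ be $H_i(t)\cap H_j(t)$ with all other $H_k(t)$ removed. Here $i=j$ is allowed.

A point is *good* at time $t$ if its trajectory has two properties. All zeros of the $h_k$ in $[t,T]$ are simple. Those in $(t,T]$ occur at distinct times, none equal to $T$. Goodness is an open condition within $\Lambda_{ij}$, and within the complement of the hyperplanes, jointly in the time, the point and the weights.

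**(B1)** For all $t$ and $\epsilon$, we have $a_i\ne0$ and each of the following lists is linearly independent. Different letters denote different indices.
$$(w_i,w_j,w_k),\quad(\omega_i,\omega_j,\omega_k,\omega_l),\quad(\omega_i,\omega_j,\omega_k,\nabla_\epsilon\omega_i),\quad(\omega_i,\omega_j,\nabla_\epsilon\omega_i,\nabla_\epsilon\omega_j).$$

**(B2)** Each $\alpha_{ij}$, including $i=j$, has finitely many zeros.

**(B3)** For all $t,i,j$, the good points are dense in $\Lambda_{ij}(t)$.

**(B4)** Every affine hyperplane other than the $H_i(0)$ contains a point that is good at time $0$ and lies on no $H_i(0)$.

These conditions are invariant under neuron symmetries, time reparametrizations and time-dependent affine changes of coordinates.

### 4.2 Singularities of the flow

Fix $t_0<T$. In this subsection and the next, $\Phi$ denotes the flow from $t_0$ to the final time.

Near a good point on no hyperplane, the switching times $s_1<\dots<s_r$ are smooth functions of $x$, and
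$$\Phi(X)=W_{\epsilon_r}(T,s_r)\cdots W_{\epsilon_0}(s_1,t_0)X.$$
The derivative of this expression with respect to a switching time vanishes, because $N_iX(s)=0$ when neuron $i$ switches at time $s$. So *the Jacobian is the product of the Wilson lines*, restricted to vectors with last coordinate zero. In particular, $\Phi$ is a smooth local diffeomorphism there.

Now let $x_0\in\Lambda_{12}(t_0)$ be good. Its *incoming pattern* $\epsilon$ has $\epsilon_k=1$ exactly when $h_k>0$, or when $h_k=0$ and $\dot h_k<0$.

Pass to the *comoving frame* $W_\epsilon(t,t_0)^{-1}X$, and flip neurons $1$ and $2$ if necessary so that $\dot h_1,\dot h_2>0$. Near $(t_0,x_0)$ the equation becomes
$$\dot X=a_1(\omega_1X)_++a_2(\omega_2X)_+ .$$
In this frame $\nabla_\epsilon$ is the ordinary derivative.

For $k=1,2$, define $\tau_k(x)$ by $\omega_k(\tau_k)X=0$, and put $v_k=\dot\omega_k(\tau_k)X>0$. Then $d\tau_k=-w_k/v_k$. Near $x_0$, the set
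$$S=\{x:\tau_1=\tau_2\ge t_0\}$$
is thus a hypersurface with boundary in $\Lambda_{12}(t_0)$. Its interior lies in the open incoming quadrant, where $h_1,h_2<0$ at time $t_0$.

**Lemma 4.1.**

*(a) At a good point of $\Lambda_{ii}(t_0)$,*
$$(D\Phi)^{-1}\big(D^2\Phi|_{h_i<0}-D^2\Phi|_{h_i>0}\big)=a_i\otimes w_i^{\otimes2}/\dot h_i .$$

*(b) Near a good point $x_0\in\Lambda_{12}(t_0)$, the map $\Phi$ is smooth off $H_1(t_0)\cup H_2(t_0)\cup S$. At interior points of $S$,*
$$(D\Phi)^{-1}\big(D^3\Phi|_{\tau_2<\tau_1}-D^3\Phi|_{\tau_1<\tau_2}\big)=V\otimes\nu^{\otimes3}, \tag{10}$$
*where*
$$V=\alpha_{12}v_2a_1+\alpha_{21}v_1a_2,\qquad\nu=w_1/v_1-w_2/v_2 .$$
*Here the weights are taken in the comoving frame at time $\tau_1=\tau_2$.*

*Proof.* Choose $t_1>t_0$ close to $t_0$. The flow after $t_1$ is a smooth local diffeomorphism near the trajectory. Composing with it does not change the lowest-order jump multiplied by $(D\Phi)^{-1}$. So we may stop at $t_1$. Write $W_1,W_2,W_{12}$ for the propagators of $N_1,N_2,N_1+N_2$.

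For (a), take $i=1$ and use the analogous comoving frame. The formula is invariant under a flip. The Jacobians on the sides $h_1>0$ and $h_1<0$ are $W_1(t_1,t_0)$ and $W_1(t_1,\tau_1)$. Differentiating with $d\tau_1=-w_1/v_1$ gives the claim.

For (b), a point off the three listed sets switches its neurons transversally and at different times. So $\Phi$ is smooth there.

On the side $\tau_1<\tau_2$, the flow is $W_{12}(t_1,s_2)W_1(s_2,\tau_1)X$, where $s_2$ solves $\omega_2(s_2)W_1(s_2,\tau_1)X=0$. On the other side the indices are exchanged. Both formulas extend smoothly across $S$. Their Jacobians $J_1,J_2$ are again the products of Wilson lines.

Put $\delta=\tau_2-\tau_1$. Since
$$W_1(s,\tau_1)X=X+\tfrac12a_1v_1(s-\tau_1)^2+O(|s-\tau_1|^3),$$
and similarly for $W_2$, we have
$$s_2-\tau_2=-\frac{\alpha_{21}v_1}{2v_2}\delta^2+O(\delta^3),\qquad s_1-\tau_1=-\frac{\alpha_{12}v_2}{2v_1}\delta^2+O(\delta^3).$$
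Freezing the $N_k$ at the midpoint of $\tau_1$ and $\tau_2$ changes the propagators between these times by $O(\delta^3)$. Hence
$$W_1(\tau_2,\tau_1)-W_{12}(\tau_2,\tau_1)W_2(\tau_1,\tau_2)=\tfrac12\delta^2[N_1,N_2]+O(\delta^3).$$
Using $[N_1,N_2]=\alpha_{12}a_1\omega_2-\alpha_{21}a_2\omega_1$, we obtain
$$\begin{aligned}W_{12}(\tau_2,t_1)(J_1-J_2)&=\tfrac12\delta^2[N_1,N_2]-(s_2-\tau_2)N_2+(s_1-\tau_1)N_1+O(\delta^3)\\&=-\tfrac12\delta^2\,V\,(\omega_1/v_1-\omega_2/v_2)+O(\delta^3).\end{aligned}$$
On $S$ we have $d\delta=\nu$ and $J_1=J_2=W_{12}(t_1,\tau_2)$. Differentiating twice gives (10). ∎

### 4.3 Recovering a pair of neurons

Two regular networks of equal width, possibly with different final times, are *matched at $t_0$* if two conditions hold. Their flows from $t_0$ to the final time agree up to an invertible affine map of the output. In addition, each $\tilde\omega_k(t_0)$ is a positive multiple of $\omega_k(t_0)$.

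Write $N_k^\epsilon(t)=W_\epsilon(t,t_0)^{-1}N_k(t)W_\epsilon(t,t_0)$, and similarly for the second network.

**Lemma 4.2.** *Let two networks be matched at a time $t_0$ before both final times. Let $i\ne j$, and let $x_0\in\Lambda_{ij}(t_0)$ be good for both, with incoming pattern $\epsilon$ for the first. On a right neighborhood of $t_0$ there are smooth functions $\theta,\lambda_i,\lambda_j$, with $\theta(t_0)=t_0$ and $\dot\theta,\lambda_i,\lambda_j>0$, such that*
$$\dot\theta\,\tilde N_k^\epsilon(\theta)=\lambda_kN_k^\epsilon\quad(k=i,j),\qquad\lambda_i\lambda_j=1.$$

*Proof.* Take $(i,j)=(1,2)$.

*The hypersurfaces agree.* Let $t>t_0$ be close to $t_0$. By (B2), $\alpha_{12}(t)\alpha_{21}(t)\ne0$. By (B1), $v_1$ and $v_2$ are independent linear forms on
$$K_t=\ker\omega_1(t)\cap\ker\omega_2(t).$$
So (10) is nonzero on a dense subset of $S$. Near $x_0$ and off $H_1\cup H_2$, the set where $\Phi$ is not smooth is therefore exactly the interior of $S$.

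The same holds for the second network. Hence $S=\tilde S$ near $x_0$, and the incoming quadrants and patterns agree. We put each network in its own comoving frame.

*The time slices agree.* Let $\tau$ and $\tilde\tau$ be the switching times of the two networks on $S$. Both are submersions, equal to $t_0$ on the boundary. Their level sets are open pieces of affine $(d-2)$-planes.

Put $\mu=\dot\omega_1/v_1-\dot\omega_2/v_2$. At $X_0$, this form kills $X_0$, but by (B1) it does not vanish on $K_{t_0}$. So there is a direction $Y_0$ tangent to $\Lambda_{12}(t_0)$ with $\mu Y_0\ne0$.

Take $X\in S$ near $X_0$, and $Y$ near $Y_0$ tangent to the level set of $\tilde\tau$ through $X$. A short segment $X+rY$ lies in $S$. Put $t(r)=\tau(X+rY)$ and differentiate the identities $\omega_k(t(r))(X+rY)=0$ at $r=0$. The first derivative gives $t'=-\omega_kY/v_k$, which is small. Divide the second derivatives by $v_k$ and subtract:
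$$t'\Big[t'\big(\ddot\omega_1X/v_1-\ddot\omega_2X/v_2\big)+2\mu Y\Big]=0.$$
The bracket is nonzero, so $t'=0$. These directions $Y$ span the tangent space of the level set. Thus $\tilde\tau=\theta(\tau)$ near $x_0$, with $\theta$ smooth and $\dot\theta>0$. Reparametrize the second network so that $\theta=\mathrm{id}$. Then $\tilde K_t=K_t$.

*The weights agree.* Fix $t>t_0$ close to $t_0$. By (10),
$$V\otimes\nu^{\otimes3}=\pm\,\tilde V\otimes\tilde\nu^{\otimes3} \tag{11}$$
on an open subset of the level set $\tau=t$. The sign depends on how the two sides of $S$ are labeled.

Both sides of (11) are rational in $X$ and homogeneous of degree $-2$. So (11) is an identity of rational functions on $K_t$. The left side has poles exactly on $v_1=0$ and $v_2=0$. They have order three, with leading coefficients
$$\alpha_{12}v_2\,a_1\otimes w_1^{\otimes3}\qquad\text{and}\qquad-\alpha_{21}v_1\,a_2\otimes w_2^{\otimes3}.$$

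The right side has the same structure. The poles cannot be matched crosswise, since $\tilde w_1$ is not parallel to $w_2$ near $t_0$. Hence $\tilde a_k\parallel a_k$ and $\tilde w_k\parallel w_k$. Since $\tilde K_t=K_t$, we have $\tilde\omega_k\in\operatorname{span}(\omega_1,\omega_2)$. As $w_1$ and $w_2$ are independent, it follows that $\tilde\omega_k\parallel\omega_k$.

These proportionalities extend to $t_0$ with smooth factors. After rescaling, $\tilde\omega_k=\omega_k$ and $\tilde a_k=\lambda_ka_k$. Then $\tilde\tau_k=\tau_k$ and $\tilde v_k=v_k$, so the sign in (11) is $+$. Also $\tilde V=\lambda_1\lambda_2V$, and hence $\lambda_1\lambda_2=1$.

Finally, apply Lemma 4.1(a) on the two walls of the incoming quadrant. It gives $\lambda_k(t_0)=1$, so $\lambda_k>0$. ∎

### 4.4 Proof of $(\ast)$ for ReLU

**Step 1: the initial time.** By (B3) and Lemma 4.1(a), $\Phi_T$ is smooth near no point of $H_i(0)$. By (B4) for the second network, $H_i(0)$ must be one of the $\tilde H_k(0)$. The same holds with the networks exchanged. So the widths agree, and after a permutation and flips the networks are matched at $0$.

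Pass to the temporal gauge. Reparametrize each network so that $\|N_1\|=\|\tilde N_1\|=1$ in the Frobenius norm. Call the new final times $T$ and $\tilde T$. The networks remain matched at $0$.

**Step 2: advancing in time.** Suppose the networks are matched at $t_0<\min(T,\tilde T)$. We show that $\tilde N_k=N_k$ for all $k$ on a right neighborhood of $t_0$.

Fix $k\ge3$. By (B1) there is a point of $H_1\cap H_2\cap H_k$ at time $t_0$ that lies on no other hyperplane and has $\dot h_1\dot h_2\dot h_k\ne0$. Let $\epsilon$ be its incoming pattern.

By (B3) and the openness of goodness, each of $\Lambda_{12},\Lambda_{1k},\Lambda_{2k}$ contains a nearby point that is good for both networks and has the same incoming pattern $\epsilon$. Apply Lemma 4.2 at these three points.

By (B1), each projective curve $s\mapsto[\tilde\omega_l(s)\tilde W_\epsilon(s,t_0)]$ is an immersion, hence locally injective. So two pairs sharing the neuron $l$ yield the same $\theta$, and then the same $\lambda_l$. We obtain a single $\theta$ and
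$$\lambda_1\lambda_2=\lambda_1\lambda_k=\lambda_2\lambda_k=1.$$
Positivity forces $\lambda_1=\lambda_2=\lambda_k=1$.

Taking traces and integrating gives
$$\int_{t_0}^{\theta(t)}\tilde\alpha_{11}=\int_{t_0}^t\alpha_{11}.$$
By (B2), this determines $\theta$ near $t_0$. So $\theta$ does not depend on $k$.

Temporarily reparametrize the second network so that $\theta=\mathrm{id}$. For every pattern put $G_\epsilon=\tilde W_\epsilon(t,t_0)W_\epsilon(t,t_0)^{-1}$. We have shown that each neuron $l$ has a pattern $\epsilon(l)$ with
$$\tilde N_l=G_{\epsilon(l)}N_lG_{\epsilon(l)}^{-1}.$$
Since $A=\tilde A=0$, the $2^m$ matrices $G_\epsilon$ solve the closed system
$$\dot G_\epsilon=\sum_l\epsilon_l\Big(G_{\epsilon(l)}N_lG_{\epsilon(l)}^{-1}G_\epsilon-G_\epsilon N_l\Big),\qquad G_\epsilon(t_0)=1.$$
Its unique solution is $G_\epsilon=1$. Undoing the temporary reparametrization, we get $\dot\theta\,\tilde N_l(\theta)=N_l$ for all $l$. The normalization of $N_1$ and $\tilde N_1$ gives $\dot\theta=1$, which proves the claim.

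**Step 3: reaching the final time.** Let $[0,t_0]$ be the largest interval on which $\tilde N_l=N_l$ for all $l$. By Steps 1 and 2, $t_0>0$.

On this interval $\tilde\omega_l$ is a nonvanishing smooth multiple of $\omega_l$. The factor is positive at $0$, so the weights differ by rescalings. The flows agree up to $t_0$, and the networks are matched at $t_0$. By Step 2, $t_0=\min(T,\tilde T)$.

If $T\ne\tilde T$, the remaining flow of the longer network is affine. This contradicts (B3) and Lemma 4.1(a). Hence $T=\tilde T$, and $(\ast)$ follows. ∎

## 5. Complete gauge fixing

HHS view regularization as a gauge fixing. Theorem 2.2 makes it possible to check that a gauge fixing removes all continuous redundancy.

Given a regular network, pass to the temporal gauge and record $E_T$. For ReLU, rescale so that $|w_i|=1$. Then reparametrize $I$ so that $\sum_i|a_i|^2|w_i|^2$ is constant. This quantity is positive, so there is exactly one such reparametrization. We call the resulting data $(E_T,a_i,w_i,b_i)$ the *normal form*.

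**Corollary 5.1.** *Under the hypotheses of Theorem 2.2, all regular networks with a given input-output map have the same width $m$, and together they have at most $2^m\,m!$ normal forms.*

*Proof.* An affine gauge transformation satisfies $\tilde E_{\theta(t)}=\psi_t\circ E_t$. It therefore fixes $E_T$ and only reparametrizes the temporal-gauge weights. So the normal form is invariant under affine gauge transformations and rescalings. By Theorem 2.2, only permutations and flips remain. ∎

## 6. Conclusions

With an unrestricted vector field, every boundary-preserving family of spatial diffeomorphisms is a gauge symmetry of a neural ODE. At finite width and for generic weights, only the affine families and the time reparametrizations survive. Together with the symmetries of the neurons, the transformations that HHS found in the linear case account for the entire redundancy of generic sigmoid and ReLU networks.

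The theorem compares regular networks with one another, and does not describe the degenerate networks that may realize the same map. We also leave open sigmoids in dimension at most two, ReLU in dimension at most three or width at most two, and activations such as GELU.

## Appendix A. Proof of Theorem 2.2(2) for sigmoids

We use two consequences of the jet and multijet transversality theorems (Golubitsky & Guillemin, 1973, Ch. II, §4). Both concern smooth maps from a finite union of compact intervals to a Euclidean space.

- A closed semialgebraic set of jets of codimension at least $2$ is avoided by an open dense set of maps.
- A semialgebraic condition of codimension at least $3$ on the jets at two distinct points is avoided by a dense set of maps.

The map sending the weights to $(L,c)$ and the temporal-gauge weights is a homeomorphism. So we may work in the temporal gauge. The argument then also proves genericity within the architecture $L=c=0$.

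**(A1).** The conditions $a=0$ and $w\wedge\dot w=0$ have codimensions $d$ and $d-1$. The simultaneous vanishing of a fixed $3\times3$ minor of $(w,\dot w,\ddot w)$ and of its time derivative has codimension $2$. Avoiding these sets gives (A1) on an open dense set.

**(A2).** Equality of two flags has codimension $2d-3\ge3$, which gives density. For openness, note that $\gamma$ is an immersion. Nearby maps are therefore injective on intervals of a uniform length. The remaining pairs of points form a compact set, on which distinctness of flags is an open condition.

**(A3).** The case $m=1$ is trivial, so let $m\ge2$. Fix any signs $s_{ij}=\pm1$. Let $\Delta_k(w,a)$ be the determinant of the full system (5) with row and column $k$ deleted. If $\Delta_k\ne0$, the equations with $i\ne k$ have only constant solutions.

We claim that $\Delta_1,\dots,\Delta_m$ have no nonconstant common factor. The polynomial $\Delta_k$ does not involve $w_k$. Setting every $w_i$ equal to the basis vector $e_\mu$ turns $\Delta_k$ into a polynomial $Q_k(a_1^\mu,\dots,a_m^\mu)$. This polynomial is nonzero, since it equals $\pm1$ when $a_k^\mu=1$ and the other arguments vanish.

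A common factor thus depends only on $a$, and it divides $Q_k$ evaluated on the $\mu$-th coordinates, for both $\mu=1$ and $\mu=2$. These two polynomials have disjoint variables, so the factor is constant. Hence the common zero set of the $\Delta_k$ has codimension at least $2$.

Call an index $i$ *bad* if some $w_j$ with $j\ne i$ lies in $\operatorname{span}(w_i,\dot w_i)$. If $i$ is not bad, there is $\xi_i\in C_{(i,t)}$ with all $s_{ij}\neq0$. When no two of the $w_j$ are parallel, badness of $i$ confines $\dot w_i$ to finitely many planes.

So (A3) can fail at time $t$ only in the following cases:

- two of the $w_j$ are parallel;
- two indices are bad;
- an index $k$ is bad and $\Delta_k=0$ for some choice of signs;
- all $\Delta_k$ vanish for some choice of signs.

The union of these sets is semialgebraic of codimension at least $2$, and so is its closure.

**(A4).** Fix $i$, and assume (A1). Require a vector $\xi\in C_{(i,0)}$ such that all zeros of all $g_j=w_j\cdot\xi$ have order at most two and $w_i(0)\cdot u(T,\xi)\ne0$. This requirement implies (A4). It is open: project $\xi$ onto the perturbed $C_{(i,0)}$ and use dominated convergence.

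For density, choose any unit vector $\xi\in C_{(i,0)}$. Add $\eta t^2\xi$ to $w_i$, and add $\eta\xi$ to the other $w_j$. Apply Sard's theorem to the smooth functions $g_i/t^2$ and $g_j$. For almost every small $\eta$, the zeros have the required orders.

If necessary, also add $\eta'\chi(t)w_i(0)$ to $a_i$. Here $\chi\ge0$ is a bump function supported in an interval where $g_i\ne0$. This changes $w_i(0)\cdot u(T,\xi)$ by a nonzero multiple of $\eta'$. ∎

## Appendix B. Proof of Theorem 2.2(2) for ReLU

Each failure of (B1) has codimension at least $d-2\ge2$ in the space of jets. The condition $\alpha_{ij}=\dot\alpha_{ij}=0$ has codimension $2$. So (B1) and (B2) hold on an open dense set $\mathcal W$ of weights.

**Tests.** We divide (B3) and (B4) into countably many families of tests. Each family is parametrized by a manifold $\mathcal Y$ of dimension $n$.

- Fix $i,j$ and an open ball $O$ with rational center and radius. A test is a time $t$ with $O\cap\Lambda_{ij}(t)\ne\emptyset$. It is passed if this set contains a good point. Here $n=1$.
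- A test is a hyperplane $H$ different from all $H_i(0)$. It is passed if $H$ contains a point as in (B4). Here $n=d$.

In each family, the pairs of weights and tests form an open subset of $\mathcal W\times\mathcal Y$. Passing is an open condition.

By the Lindelöf property and Baire's theorem, it suffices to prove a local statement. Each pair should have a neighborhood $\mathcal U\times\mathcal K$, with $\mathcal U$ open and $\mathcal K$ compact, such that the weights passing all tests in $\mathcal K$ are dense in $\mathcal U$. A test with $t=T$ is always passed, by (B1), so we consider only the others.

**Independent motion of $n+1$ points.** For a test of the first kind, choose two distinct points of $O\cap\Lambda_{ij}(t)$ with $\dot h_i\dot h_j\ne0$.

For a test of the second kind, choose $j$ such that $H_j(0)$ is not parallel to $H$. In $H$, off all $H_l(0)$, choose $d$ affinely independent points with $h_j<0$ and one point with $h_j>0$.

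In both cases, a change $\zeta$ of $(L,c,a_1,\dots,a_m)$ can change the vector field arbitrarily at the $n+1$ points. The weights $L,c$ handle the affinely independent points, and $a_j$ handles the extra point in the second case.

Continue the points smoothly in the test parameter $y$ and continuously in the weights. Choose a short interval $[t_1,t_2]$ just after the starting time. Shrink $\mathcal U\times\mathcal K$ so that all starting times precede $t_1$, and so that the trajectories meet no hyperplane after their start and up to $t_2$.

Given weights in $\mathcal U$, add $\chi(t)\zeta$, where $\chi\ge0$ is smooth, has integral one and is supported in $(t_1,t_2)$. Consider the $n+1$ positions at time $t_2$. Their derivative in $\zeta$ is close to the surjective evaluation map above, provided $t_2$ is close to the starting time and $\mathcal U\times\mathcal K$ is small. For small $\zeta$, the positions therefore define a smooth submersion
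$$(\zeta,y)\longmapsto\Pi(\zeta,y)\in(\mathbb R^d)^{n+1}.$$

**Dimension count.** Let $\mathcal B$ be the set of points that are not good at time $t_2$. It does not depend on $\zeta$. The trajectory of such a point meets one of the spacetime sets
$$\{h_k=h_l=0\}\ (k\neq l),\qquad\{h_k=(\nabla_\epsilon\omega_k)X=0\},\qquad\{t=T,\ h_k=0\}.$$
By (B1), each is empty or a manifold of dimension $d-1$.

The flow is locally Lipschitz. So $\mathcal B$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{d-1}$. Consequently $\Pi^{-1}(\mathcal B^{n+1})$ has Hausdorff dimension at most
$$\dim\zeta+n-(n+1)=\dim\zeta-1.$$
Its projection to the $\zeta$-space has measure zero.

For almost every small $\zeta$ and every test in $\mathcal K$, at least one of the $n+1$ points is therefore good. This proves the local statement, and completes the proof of Theorem 2.2. ∎
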